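# EXP3 quoting in OTC markets: convergence on fine grids for any number of liquidity providers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liquidity providers in over-the-counter markets may leave the choice of spread to independent bandit algorithms. We study the EXP3 algorithm in the Gaussian market model used by Cartea, Chang, Mroczka and Oomen (2022), who state a convergence result for two providers and leave larger markets open. We treat any number of providers, assuming that their grids of candidate spreads are sufficiently fine and that the learning rate is constant and sufficiently small. With probability one, all weight eventually falls on spreads within a constant multiple of the grid mesh of the competitive spread, even when the grids differ. If the grid is common and the game has no ties, the weights converge to a strict Nash equilibrium in which every provider quotes one of the candidates bracketing the competitive spread. The result does not follow from iterated dominance, which we show fails in this model when there are many providers.

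## 1 Introduction

A liquidity provider (LP) in an over-the-counter (OTC) market sees neither its rivals' quotes nor the trades they win. Bandit algorithms need neither, which makes them natural pricing tools. It also raises the question of whether independent algorithms can sustain spreads above the competitive level. Cartea, Chang, Mroczka and Oomen (2022), henceforth CCMO, examine this in the model of Oomen (2017). Their Theorem 3 relates EXP3 to the replicator dynamics. Their Proposition 1 states that two LPs with a common grid and a small learning rate reach a pure strategy Nash equilibrium. For more than two LPs, and for the claim that refining the grid restores competitive pricing, they give numerical evidence.

Our main result, Theorem 1, proves both of these claims on fine grids, for every number of LPs. It concerns the stochastic algorithm at a fixed small learning rate, holds almost surely, and allows any initial weights. With a common grid and no ties, the limit is a strict Nash equilibrium within one tick of the competitive spread, and it equals that spread if the grid contains it. With different grids, the surviving spreads are within a constant number of ticks of it.

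The fineness assumption is a real restriction. Proposition 1 of CCMO is stated for every common grid, and we do not recover its coarse cases. We also do not use it, because its proof sketch has a gap that we explain in Section 5.

The closest general results rest on dominance or on a potential function. Bichler, Durmann and Oberlechner (2024) show that mean-based learners converge to correlated rationalisable actions, which lie at or near equilibrium in several Bertrand models. Nisan and Zerah (2026) extend the elimination of dominated prices to a wider class of learners and apply it to logit duopoly. Deng, Hu, Lin and Zheng (2022) use elimination in first-price auctions. Cohen, Héliou and Mertikopoulos (2017) treat potential games with decreasing learning rates. For constant rates and full feedback, D'Andrea, Gensbittel and Renault (2024) prove convergence in strong coordination games. In a different market making game, Onger and Foscari (2026) control the time averages of no-internal-regret learners as the tick vanishes.

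These results do not cover the present model. It is not a potential game. With four or more LPs, the winner's curse makes spreads strategic substitutes near equilibrium, and with many LPs iterated dominance leaves a wide range of spreads. The main new ingredients are two inequalities for the trade valuation and a Lyapunov function built from them. Together they remove the widest remaining spread even when it is undominated.

Several tools are borrowed. The sign-change arguments are in the style of Karlin (1968), and the shrinking of intervals for two or three LPs follows Milgrom and Roberts (1990). The last step uses the idea that a learner's switches follow an improvement path (Monderer and Sela, 1997) and that concavity confines them to adjacent actions (Berger, 2008).

Section 2 presents the model and the valuation inequalities. Section 3 describes the algorithm, and Section 4 gives the convergence results. Section 5 discusses their scope, and Section 6 concludes. Proofs are in Appendix A.

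## 2 The OTC Market Model

There are $N\ge2$ LPs, and we write $n=N-1$. LP-$i$ quotes a spread $s_i\ge0$ around the true price plus an error $m^{(i)}$. The errors are jointly normal with mean zero, variance $\omega^2>0$ and pairwise correlation $\rho\in[0,1)$. The trader has reservation spread $s_T$ around the true price plus an independent error $m^{(T)}\sim\mathcal N(0,\omega_T^2)$, with $\omega_T>0$.

With probability $\delta>0$ the trader wishes to trade, on a side drawn independently of the errors. The trader deals with the best quote if it beats the reservation price. The winning LP earns $\pi=s_i/2+m^{(i)}$ when it sells and $\pi=s_i/2-m^{(i)}$ when it buys. The other LPs earn zero. Periods are independent.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$, $r=\phi/\bar\Phi$ and $\sigma=\omega\sqrt{1-\rho}$, and write
$$\phi_y(z)=\phi(z-y),\qquad u_y(z)=\bar\Phi(z-y),\qquad r_y(z)=r(z-y).$$

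**Lemma 1 (Trade valuation)** *There is $v_0\ge0$ such that, in the units $h_j=(s_j/2-v_0)/\sigma$, the expected reward of LP-$i$ from quoting $y$ is*
$$V(y;h_{-i})=\int g(z)S(z)\phi_y(z)\,dz,\qquad S=\prod_{j\ne i}u_{h_j}.\tag{1}$$
*Here $g(z)=z\ell(z)$, with $\ell$ smooth, positive, bounded and nonincreasing. The function $g$ is log-concave on $(0,\infty)$, and $g(z+1)/g(z)\to0$ as $z\to\infty$. With primes denoting derivatives in $y$:*

*(a) $V'(y;h_{-i})>0$ for $y\le5/4$.*

*(b) If $V'(H;h_{-i})\ge0$, then $V'(y;h_{-i})>0$ for all $y<H$. This remains true if the integral in (1) is restricted to $z>T$, for any $T>0$.*

**Proof** See Appendix A.

We use these units throughout, and extend functions of profiles to independent mixed strategies by taking expectations. Define
$$F(y)=V'(y;y,\dots,y),\qquad D_H(h)=\int g(z)(z-H)\,r_H(z)\prod_{j=1}^Nu_{h_j}(z)\,dz.$$
Then $D_H(H,h_{-i})=V'(H;h_{-i})$ and $D_H(H,\dots,H)=F(H)$. One can read $D_H(h)>0$ as saying that the market is so crowded with tight quotes that widening is attractive even at $H$. The next lemma shows that every LP then gains by widening, whatever its current spread.

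**Lemma 2 (Crowded markets)** *For every $\bar h$ there is $\alpha>0$ such that, if $F(H)\le0$, $1\le a<b\le H\le\bar h$ and $h_{-i}\in[1,H]^n$, then*
$$V(b;h_{-i})-V(a;h_{-i})\ge\lambda D_H(a,h_{-i})+\alpha(b-a)(H-a),\qquad\lambda=\frac{(\phi(a)-\phi(b))\Phi(H)}{H\phi(H)\Phi(a)}.\tag{2}$$

**Lemma 3 (Four or more LPs)** *If $N\ge4$ and $H\ge5/4$, then $D_H(h)/\prod_j\Phi(h_j)$ has strictly negative partial derivatives on $(-\infty,H]^N$.*

**Lemma 4 (Two or three LPs)** *Let $N\le3$, $1\le L<H$ and $h,h'\in[L,H]^n$. If $V'(L;h')\le0$, then $V'(H;h)<0$.*

**Proposition 1 (Competitive equilibrium spread)** *$F$ has a unique zero $c>5/4$. It is positive before $c$ and negative after it. At $(c,\dots,c)$, the derivatives $A=-V''$ and $B=\partial V'/\partial h_j$ satisfy*
$$A>0,\qquad-A/2<B<A/(2n),\tag{3}$$
*and $B<0$ if $N\ge4$.*

**Proofs** See Appendix A.

By Lemma 1(b), $s^*=2(v_0+\sigma c)$ is the unique symmetric equilibrium spread under continuous pricing. It is the competitive spread of CCMO. By (3) and continuity, there are an interval $U$ centred at $c$ and a constant $A_1>0$ such that, on $U^N$, we have $V''\le-A_1$ and one of the following holds throughout:
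$$\text{(S)}\quad-A_1/2<\partial V'/\partial h_j<0,\qquad\qquad\text{(W)}\quad|\partial V'/\partial h_j|<A_1/(2n).$$

## 3 AI driven quoting

Fix $\bar s>s^*$, and let $\bar h$ be its value in the units of Lemma 1. LP-$i$ has $K_i$ candidate spreads in $[0,\bar s]$. The *mesh* of this set is the largest gap between consecutive points once $0$ and $\bar s$ are added.

Each LP runs the EXP3 algorithm of Auer, Cesa-Bianchi, Freund and Schapire (2002), as in Algorithm 2 of CCMO. It keeps a score $Y_{i,t}(a)$, the logarithm of a weight, for every candidate $a$. Initial scores are arbitrary. With normalised weights $x_{i,t}(a)\propto e^{Y_{i,t}(a)}$, it draws independently of its rivals from
$$P_{i,t}(a)=(1-\gamma)x_{i,t}(a)+\gamma/K_i.$$
It then adds $\gamma\pi/(K_iP_{i,t}(a))$ to the score of the drawn candidate, where $\pi$ is its reward. At most one score in the market changes in each period, and it changes by at most $|\pi|$.

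We say that play is *confined* to an interval $I$ if, almost surely, the normalised weight of every candidate outside $I$ tends to zero. In that case we renormalise $x_{i,t}$ to the candidates in $I$, which changes it by $o(1)$, and put $Z_i=\sum_{a\in I}e^{Y_i(a)}$. We write $\langle f\rangle_T=T^{-1}\sum_{t\le T}f_t$. Constants in $O(\cdot)$ terms involving $\gamma$ may depend on the candidate sets.

**Lemma 5 (Score dynamics)** *Suppose that play is confined to $I$ and $\gamma\le1/2$. Almost surely, as $T\to\infty$:*

*(a) $Y_{i,T}(a)/T=(\gamma/K_i)\langle V(a;x_{-i})\rangle_T+O(\gamma^2)+o(1)$ for every candidate $a$.*

*(b) Let $G$ be a function of the scores in $I$ that is a sum of terms $\log Z_i$, a function of $x$ with Lipschitz gradient, and a smooth concave function with bounded gradient. Then*
$$\frac{G(Y_T)}T\le\gamma\Big\langle\sum_i\frac1{K_i}\sum_{a\in I}\frac{\partial G}{\partial Y_i(a)}V(a;x_{-i})\Big\rangle_T+O(\gamma^2)+o(1).$$

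*(c) $\limsup\langle V(a;x_{-i})-V(x_i;x_{-i})\rangle_T\le O(\gamma)$ for every candidate $a\in I$.*

**Proof** See Appendix A.

Suppose that one candidate beats another in long-run average valuation, by a margin that does not depend on $\gamma$. By (a), the weight of the beaten candidate then vanishes when $\gamma$ is small. We say that it is *removed*.

## 4 Convergence properties of the EXP3 algorithm

A common candidate set has *no ties* if $V(a;h_{-i})\ne V(b;h_{-i})$ for all distinct candidates $a,b$ and all profiles $h_{-i}$ of candidates. This holds for Lebesgue-almost every set of a given size. Indeed, each difference is real-analytic in the candidates, and by Lemma 1(a) it is not identically zero.

**Theorem 1** *Fix $N\ge2$, the model parameters and $\bar s>s^*$. There are $\Delta_0>0$ and $C<\infty$ with the following property. For any finite candidate sets of mesh at most $\Delta\le\Delta_0$, there is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and all initial scores, with probability one:*

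*(i) The normalised weight of every candidate $s$ with $|s-s^*|>C\Delta$ tends to zero.*

*(ii) If the LPs share one candidate set with no ties, the normalised weights converge exponentially fast to a strict pure strategy Nash equilibrium of the one-shot game. In it, each LP quotes either the largest candidate not above $s^*$ or the smallest candidate not below $s^*$.*

**Proof** See Appendix A.

### 4.1 Convergence to the competitive range

The central step is global.

**Proposition 2** *For every $\zeta>0$, play is confined to $[c-\zeta,c+\zeta]$, provided that the meshes are small enough and $\gamma$ is small enough given the candidate sets.*

**Proof** See Appendix A.

For $N\le3$ this follows from Lemma 4 by dominance. For $N\ge4$, let $H>c$ be the widest surviving spread. It can only do well in a crowded market. In such a market all LPs shift weight towards wider quotes, which relieves the crowding, so $D_H$ is rarely much above zero. Nor can $D_H$ stay near zero, because the LPs would then regret not quoting $H$. So $D_H$ is negative on average, and $H$ loses to its lower neighbour.

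### 4.2 Competition in the limit

Near $c$, a common grid admits no cycles of small profitable moves.

**Lemma 6 (Adjacent moves)** *Let the LPs share one candidate set.*

*(a) There is no cycle of profiles in $U^N$ in which each step is a strictly profitable move of one LP to an adjacent candidate.*

*(b) Consider a strict Nash equilibrium whose spreads, together with their neighbours on both sides, lie in $U$. In it, every LP quotes the largest candidate $\le c$ or the smallest candidate $\ge c$.*

**Proof** See Appendix A.

CCMO call an outcome pseudo collusive if it sustains a supra-competitive spread from which some LP would gain by deviating. Theorem 1(ii) rules this out under its assumptions, and it bounds any remaining markup by one tick.

The limit need not be symmetric. Let $N\ge4$, and let adjacent candidates lie at $c\pm\varepsilon$ with $\varepsilon$ small. The gain from the upper over the lower candidate is $-2nB\varepsilon^2+O(\varepsilon^3)>0$ when all rivals quote the lower one. It is $2nB\varepsilon^2+O(\varepsilon^3)<0$ when they all quote the upper one. The LPs must therefore split between the two.

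## 5 Discussion

The proof sketch for Proposition 1 of CCMO treats a symmetric bimatrix game as a partnership game. That identification is not valid here. In a partnership game, and in any symmetric two-player potential game,
$$V(a;b)+V(b;d)+V(d;a)=V(b;a)+V(d;b)+V(a;d).$$
For the spreads $1.17$, $2.21$ and $3.26$ in their Table 3, the two sides are about $169$ and $58$.

Dominance cannot replace the argument of Section 4.1 either.

**Proposition 3 (Failure of iterated dominance)** *Fix all model parameters except $N$. For all large $N$ there are two spreads, one bounded in $N$ and one at least proportional to $N$, each of which is the unique best response when all rivals quote the other.*

**Proof** See Appendix A.

On any common grid containing these two spreads, however fine, both are rationalisable and survive iterated dominance. Theorem 1 shows that EXP3 nevertheless ends up near $s^*$.

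The thresholds $\Delta_0$ and $\gamma_0$ come partly from compactness arguments and are not explicit. We give no bound on the time taken to reach the limit. Coarse grids remain open, as does exact convergence when the grids differ.

## 6 Conclusion

In the Gaussian OTC model, any number of independent EXP3 algorithms learn to quote close to the competitive spread, provided that the grids are fine and the learning rate is small. With a common grid and no ties, they settle almost surely on a strict Nash equilibrium within one tick of that spread.

## A Proofs

We use $r'(x)=r(x)(r(x)-x)$ and the inequalities $0<r'<1$ and $r''>0$ on $\mathbb R$ (Sampford, 1953). In particular, $u_a$ is log-concave, and $u_a/u_b$ is nonincreasing for $a\le b$. We also need
$$r'(-s)\le s^{-2}\qquad(s>0).\tag{4}$$
This is clear for $s\le1$. For $s>1$ we have $r(-s)\le1.2\phi(s)$, so $s^2r'(-s)\le1.2s^3\phi(s)+1.44s^2\phi(s)^2<0.56+0.09$.

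We repeatedly use the following single-crossing rule.

**(SC)** If $k\le0$ to the left of $z_0$, $k\ge0$ to its right, and $f>0$ is nonincreasing, then $\int kf\le f(z_0)\int k$. The inequality is reversed if $f$ is nondecreasing.

Write $\kappa_y=g(z)(z-y)\phi_yu_y^n$, so that $F(y)=\int\kappa_y$. For $y>0$, this function is positive on $z<0$, negative on $(0,y)$ and positive on $z>y$. Unless stated otherwise, the constants $C,\eta>0$ do not depend on the candidate sets or on $\gamma$. Meshes are measured in the units of Lemma 1.

**Proof of Lemma 1** By symmetry, suppose that the trader buys. Write $m^{(i)}=\omega\sqrt\rho\,\xi_0+\sigma\xi_i$ with independent standard normals. The best ask belongs to the LP with the smallest $v=s_i/2+\sigma\xi_i$. Put $\tau^2=\omega^2\rho+\omega_T^2$ and $\xi=(v-s_T/2)/\tau$. Averaging over $\xi_0$, $m^{(T)}$ and the trader's demand, this LP earns
$$\delta\,\bar\Phi(\xi)\Lambda(v),\qquad\Lambda(v)=v-(\omega^2\rho/\tau)\,r(\xi).$$
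The function $\Lambda$ is concave with slope in $[\omega_T^2/\tau^2,1]$, and $\Lambda(0)\le0$. Let $v_0$ be its zero, and let $g(z)$ be the displayed reward at $v=v_0+\sigma z$. This gives (1). The secant slope $\Lambda(v_0+\sigma z)/z$ is positive, bounded and nonincreasing, and the stated properties of $g$ follow.

(a) We have $V'=\int z(z-y)\phi_y\,\ell S$. The primitive of $z(z-y)\phi_y$ that vanishes at $-\infty$ is $\Phi(z-y)-z\phi(z-y)$. It is positive for $z\le0$. On $z>0$ it is increasing if $y\le0$, and otherwise its minimum is $\frac12-y\phi(0)$, which is positive for $y\le5/4$. Now integrate by parts, noting that $\ell S$ decreases to zero.

(b) Let $\psi=gS$ or $\psi=gS\,1_{z>T}$. It is nondecreasing on $z<0$ and log-concave where it is positive, so the measure $d\psi$ is first positive and then negative. The derivative in question is $\int\phi_y\,d\psi$, and $\phi_y/\phi_H$ is strictly decreasing for $y<H$. Apply (SC) to $-\phi_H\,d\psi$. ∎

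**Proof of Lemma 2** The left side of (2) minus $\lambda D_H(a,h_{-i})$ is the integral of
$$J=gS\,\big[\lambda(H-z)r_Hu_a-(\phi_a-\phi_b)\big].$$
Put $m=(a+b)/2$, $\varepsilon=(b-a)/2$ and $d=H-m\ge\varepsilon$. For $z<m$, let $\Gamma=\lambda(H-z)r_Hu_a/(\phi_a-\phi_b)$, so that $\Gamma(0)=1$. With $t=m-z$, we have $\phi_a-\phi_b=2\phi(t)e^{-\varepsilon^2/2}\sinh(\varepsilon t)$. Hence
$$(\log\Gamma)'=d+\varepsilon\coth(\varepsilon t)-\frac1{t+d}-\big[r(\varepsilon-t)-r(-t-d)\big].$$
We have $\varepsilon\coth(\varepsilon t)\ge1/t$, and (4) gives $r(-t)-r(-t-d)\le1/t-1/(t+d)$. By convexity of $r$,
$$(\log\Gamma)'\ge d-\varepsilon\,r'(z-a)>0.$$
So $\Gamma-1$ has the sign of $g$ on $z<m$, and $J\ge0$ there. On $[m,H]$ both terms of $J$ are nonnegative.

On $z\le0$ we have $r'(z-a)\le2/\pi$, so $(\log\Gamma)'\ge(1-2/\pi)(H-a)/2$. Also $\phi_a-\phi_b\ge\eta(b-a)$ on $[-1,0]$. It follows that $\int_{-1}^0J\ge\alpha(b-a)(H-a)$.

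It remains to control $z>H$. The function $k=gS(z-H)r_Hu_a$ is $\kappa_H$ times a positive nonincreasing factor. Since $F(H)\le0$, we have $\int_0^\infty\kappa_H<0$, and so $\int_0^\infty k<0$ by (SC). Choose $T\in(0,H)$ with $\int_T^\infty k=0$. Since $u_a/u_H$ is nonincreasing, (SC) gives $\int_T^\infty gS(z-H)\phi_H\ge0$. Lemma 1(b) then gives $\int_T^\infty gS(\phi_b-\phi_a)\ge0$. Thus $\int_T^\infty J\ge0$, while $J\ge0$ on $z<T$. ∎

**Proof of Lemma 3** We have $\partial_a[u_a/\Phi(a)]=\chi_a/\Phi(a)$, where $\chi_a=u_a(r_a-r(-a))$ has the sign of $z$.

We first show that $\chi_a/\chi_H$ is decreasing for $a<H$. Note that $\chi_a'=(\mu_a-z)\phi_a$, where $\mu_a=a+r(-a)$ is positive and increasing in $a$. So the ratio extends to a positive continuous function on $\mathbb R$, which tends to zero at $+\infty$. The quotient $\chi_a'/\chi_H'$ is positive only on $z<\mu_a$ and on $z>\mu_H$, and it is strictly decreasing on each of these. Hence, for $\nu>0$, the derivative of $\chi_a-\nu\chi_H$ has at most two zeros.

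Now $\chi_a-\nu\chi_H$ vanishes at $0$ and at $+\infty$. If the ratio took the value $\nu$ twice, Rolle's theorem would give three zeros of the derivative, one of them at $0$ if the ratio equals $\nu$ there. So the ratio is injective, and therefore decreasing.

The derivative in $h_i$ at $h_i=a$ is a positive multiple of
$$\int z(z-H)\phi_Hu_H^2\chi_H\cdot\Big[\ell\,u_H^{N-4}\,\frac{\chi_a}{\chi_H}\prod_{j\ne i}\frac{u_{h_j}}{u_H}\Big]dz.$$
The bracket is positive and nonincreasing, and $z\chi_H\ge0$. By (SC), it suffices to show that $I=\int z(z-H)\phi_Hu_H^2\chi_H<0$.

Let $p_j=12\int x^j\phi^2\Phi^2$. Gaussian integration gives
$$p_0=\tfrac6{\sqrt\pi}\big(\tfrac14+\tfrac1{2\pi}\arcsin\tfrac13\big)\approx1.0294,\quad p_1=\tfrac{\sqrt3}\pi\approx0.5513,\quad p_2=\tfrac{p_0}2+\tfrac1{\sqrt2\,\pi^{3/2}}\approx0.6417.$$
Substituting $x=H-z$ and integrating by parts,
$$12I=(p_2-Hp_1)+3r(-H)(Hp_0-1-p_1).$$
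For $5/4\le H\le3/2$, both terms are negative. For $H\ge3/2$, the first is below $-0.18$. In that range $r(-H)\le0.14e^{-1.5(H-1.5)}$, so the second is at most $3.09\cdot0.14\,(H-1.5)e^{-1.5(H-1.5)}<0.11$. ∎

**Proof of Lemma 4** Let $k_L$ and $k_H$ be the integrands of $V'(L;h')$ and $V'(H;h)$. Then $k_L/\kappa_L$ is nondecreasing and $k_H/\kappa_H$ is nonincreasing.

Since $\int k_L\le0$, we have $\int_0^\infty k_L<0$, and so $\int_0^\infty\kappa_L<0$ by (SC). Choose $T\in(0,L)$ with $\int_T^\infty\kappa_L=0$. By (SC), $\int_T^\infty k_L\ge0$, and hence $\int_{-\infty}^Tk_L\le0$.

Next, $\kappa_H(z+H-L)=\kappa_L(z)\,g(z+H-L)/g(z)$, and the last quotient is nonincreasing on $z>0$ by log-concavity. Two applications of (SC) give $\int_{T+H-L}^\infty k_H\le0$. Since $k_H<0$ on $(T,T+H-L)$, we obtain $\int_T^\infty k_H<0$.

Finally, on $z<L$,
$$\big(\log(k_H/k_L)\big)'\ge\int_{L-z}^{H-z}\big(1+s^{-2}-n\,r'(-s)\big)\,ds>0,$$
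by (4) and $n\le2$. On $z<T$, the function $k_L$ changes sign once, from positive to negative. So (SC) gives $\int_{-\infty}^Tk_H\le0$. Adding the two bounds proves the lemma. ∎

**Proof of Proposition 1** By Lemma 1(a), $F>0$ up to $5/4$. For large $y$, the positive parts of $\int\kappa_y$ are at most $C\Phi(-y)$ and $Cg(y)$. The intervals $(1,2)$ and $(y-2,y-1)$ contribute at most $-\eta\phi(y-1)$ and $-\eta g(y-1)$. So $F(y)<0$ for large $y$.

It suffices to prove (3) at an arbitrary zero $y$, because then $F'(y)=-A+nB<0$ at every zero. In (2), take $H=b=y$, all rivals at $y$, and $a=y-\varepsilon$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $A/2\ge-B+\alpha$. If $N\ge4$, Lemma 3 gives $B<0$, and (3) follows.

Let $N\le3$. Put $x=z-y$, $f=\phi\bar\Phi^n$ and $k=1/y-y+2n\,r(-y)$. Since $F(y)=0$,
$$2nB-A=\int\ell(y+x)\,(y+x)\,e(x)f(x)\,dx,\qquad e(x)=x^2-1+2nx\,r(x)-kx.$$
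The quotient $e(x)/x$ increases on each half-line and vanishes at $x=-y$. Hence $(y+x)e(x)$ changes sign exactly once, from negative to positive. By (SC), it suffices to show that the integral is negative when $\ell\equiv1$.

Let $m_j$ be the moments of the maximum of $N$ standard normals. Using $nrf=-f'-xf$, we find that $N$ times that integral equals
$$y(1-m_2)-3m_1+m_3+k(ym_1-m_2).$$
For $N=2$, $(m_1,m_2)=(1/\sqrt\pi,1)$. For $N=3$, $(m_1,m_2)=(3/(2\sqrt\pi),1+\sqrt3/(2\pi))$. In both cases $m_3=5m_1/2$ and $y_0=m_2/m_1\in(3/2,2)$. The expression is therefore at most $m_1[k(y-y_0)-\frac12]$.

If $y\ge y_0$, then $k\le\frac23-\frac32+4(0.14)<0$. If $y<y_0$, then $k(y-y_0)<2(y-1)(2-y)\le\frac12$. So $2nB<A$. Together with $A+2B>0$, this gives $A>0$. ∎

**Proof of Lemma 5** The increment of $Y_i(a)$ has conditional mean $(\gamma/K_i)V(a;P_{-i})$, and $P_i-x_i=O(\gamma)+o(1)$. Increments of $Y$ and $G$ are bounded by a multiple of $|\pi|$, which has uniformly Gaussian tails. So the strong law for martingales applies to both, and (a) follows.

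For (b), the concave term lies below its tangent. When $Y_i(a)$ moves by $\xi$, the other terms have a second-order remainder of at most a constant times $x_i(a)e^{|\xi|}\xi^2$. This is because the first two derivatives of $x_i$ in $Y_i(a)$ are $O(x_i(a))$. For large $t$ we have $x_i(a)\le4P_i(a)$. The expected remainder is therefore at most a constant times
$$\sum_{i,a}P_i(a)\,x_i(a)\,\frac{\gamma^2}{P_i(a)^2}=O(\gamma^2).$$
Summing over $t$ proves (b). For (c), apply (b) to $\log Z_i\ge Y_i(a)$ and use (a). ∎

**Proof of Proposition 2** Let $\Delta$ bound the meshes. If $\Delta\le1/4$, Lemma 1(a) removes every candidate below $1$. There are finitely many removals below, each requiring only that $\gamma$ be small.

*Case $N\le3$.* Suppose that play is confined to $[L,H]\ni c$, with $H-L\ge\zeta$. By Lemma 4 and compactness, there is $\eta>0$, independent of $L$ and $H$, such that either $V'(L;\cdot)\ge\eta$ throughout $[L,H]^n$ or $V'(H;\cdot)\le-\eta$ throughout it.

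In the first case, $V'(y;\cdot)\ge\eta/2$ for $y\in[L,L+2\eta']$, where $\eta'>0$ is fixed. This forces $c>L+2\eta'$. If $\Delta\le\eta'$, every candidate in $[L,L+\eta')$ is beaten by its upper neighbour and removed. The second case is symmetric. After finitely many steps, $H-L<\zeta$.

*Case $N\ge4$.* Fix a small $\zeta'>0$, and let $f_0>0$ be the minimum of $-F$ on $[c+\zeta',\bar h]$. Suppose that play is confined to $[1,H]$, where $H\ge c+\zeta'$ is a candidate of some LP. We show that $H$ is removed. Write $D=D_H$, and let $y^\pm=\max(\pm y,0)$.

*Step 1: for every $\varepsilon>0$, $\limsup\langle D(x)^+\rangle_T\le\varepsilon+O(\gamma)$.*

Let $Q(h)=\prod_j\Phi(h_j)$ and $E=D-\varepsilon Q$. Decrease $\varepsilon$ if necessary, so that $E$ vanishes at no profile of candidates. By Lemma 3, $E/Q$ is strictly decreasing in each coordinate. For small $\Delta$, it is negative at the profile of highest candidates in $[1,H]$. We may assume that it is positive somewhere, since otherwise the claim is trivial. Put
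$$M^\pm(x)=\sum_hx(h)E(h)^\pm,\qquad q=\frac{M^+}{M^++M^-},\qquad G=\int_0^q\frac{(2v-1)^+}{1-v}\,dv\ge0,$$
where $x(h)=\prod_jx_j(h_j)$. The function $G+\log(1-q)$ has a Lipschitz derivative in $q\in[0,1]$, and
$$-\log(1-q)=\log(M^++M^-)+\sum_j\log Z_j-\log\sum_hE(h)^-e^{\sum_jY_j(h_j)}.$$
The last term, with its sign, is concave in $Y$. So Lemma 5(b) applies to $G$.

Let $p^\pm(h)=x(h)E(h)^\pm/M^\pm(x)$, with marginals $p_i^\pm$. Then
$$\frac{\partial G}{\partial Y_i(a)}=q\,(2q-1)^+\big(p_i^+(a)-p_i^-(a)\big).$$
Let $\tilde x_i(a)\propto x_i(a)\Phi(a)$. By Lemma 3, $p_i^+/\tilde x_i$ is nonincreasing and $p_i^-/\tilde x_i$ is nondecreasing. Hence $\{a:p_i^+(a)>p_i^-(a)\}$ is an initial segment of the candidates.

Suppose that $q\ge1/2$ and that $a$ lies in this segment. Then $M^+(a,x_{-i})>M^-(a,x_{-i})$, so $D(a,x_{-i})>0$. Averaging (2) gives $V(b;x_{-i})-V(a;x_{-i})\ge\alpha(b-a)^2$ for all $b\in(a,H]$. Therefore
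$$\sum_a\big(p_i^+(a)-p_i^-(a)\big)V(a;x_{-i})\le-\eta_1\|p_i^+-p_i^-\|_1,\tag{5}$$
where $\eta_1>0$ depends on the candidate sets.

We claim that $\sum_i\|p_i^+-p_i^-\|_1$ is bounded away from zero, uniformly in $x$. Otherwise, take a sequence along which it tends to zero and along which $p^\pm$ and $\tilde x$ converge. Since $\tilde x_i$ lies between $p_i^+$ and $p_i^-$ in stochastic order, all three have the same limit. The support of the limiting product measure $\tilde x$ thus meets both $\{E>0\}$ and $\{E<0\}$, and the limit of $p^+$ is proportional to $(E/Q)^+\tilde x$.

The lowest profile in that support has $E>0$, and some $\tilde x_i$ is not a point mass. For this $i$, strict monotonicity of $E/Q$ makes $p_i^+/\tilde x_i$ nonconstant on the support. This is a contradiction, and the claim follows.

Lemma 5(b), (5) and $G\ge0$ now give $\limsup\langle(2q-1)^+\rangle_T=O(\gamma)$. Step 1 follows, because $D(x)\le\varepsilon+(M^++M^-)(2q-1)$.

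*Step 2: $\liminf\langle D(x)^-\rangle_T\ge\eta_2$, where $\eta_2>0$ does not depend on $H$ or on the candidate sets.*

Take $b=H$ in (2). Then $\lambda$ is nonnegative, bounded and nonincreasing in $a$. By Lemma 3, $a\mapsto D(a,x_{-i})$ changes sign at most once, from positive to negative. The argument of (SC) gives $\sum_ax_i(a)\lambda D(a,x_{-i})\ge-CD(x)^-$. Thus
$$R(x):=\sum_i\big[V(H;x_{-i})-V(x_i;x_{-i})\big]\ge\alpha\sum_i\mathbb E_x(H-h_i)^2-CD(x)^-.$$
Since $D$ is Lipschitz,
$$f_0-D(x)^-\le D(x)-F(H)\le C\sum_i\mathbb E_x(H-h_i).$$
Using Cauchy–Schwarz and $((f_0-d)^+)^2\ge f_0^2-2f_0d$ for $d\ge0$, we obtain $R(x)\ge\eta-CD(x)^-$.

Every LP has a candidate in $[H-\Delta,H]$, so Lemma 5(c) gives $\limsup\langle R\rangle_T\le C\Delta+O(\gamma)$. Step 2 follows once $\Delta$, and then $\gamma$, are small.

*Step 3: removal.* By Lemma 3, $D(x)\ge\theta\,V'(H;x_{-i})$, where $\theta=\sum_ax_i(a)\Phi(a)/\Phi(H)\in[\frac12,1]$. Hence
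$$V'(H;x_{-i})\le2D(x)^+-D(x)^-.$$
Taking $\varepsilon=\eta_2/8$ and $\gamma$ small gives $\limsup\langle V'(H;x_{-i})\rangle_T\le-\eta_2/2$. Since $V''$ is bounded, $H$ is beaten on average by its lower neighbour when $\Delta$ is small. It is removed for every LP that has it as a candidate.

By induction, play is confined to $[1,H]$ with $H=c+\zeta'$. On this range, Lemma 3 gives $D_H\ge F(H)\ge-C\zeta'$. Also $\lambda\le C(b-a)$, so (2) gives
$$V(b;h_{-i})-V(a;h_{-i})\ge(b-a)\big(\alpha(H-a)-C\zeta'\big).$$
For $\Delta\le\zeta'$, this removes every candidate below $c-C'\zeta'$, where $C'$ does not depend on $\zeta'$. Taking $\zeta'$ small completes the proof. ∎

**Proof of Lemma 6** For adjacent candidates $a<b$, let $d_{ab}(h)=(V(b;h)-V(a;h))/(b-a)$. Its derivatives in the rivals' spreads obey (S) or (W). For adjacent pairs with $a\le M$ and $b\le H$,
$$d_{MH}(h)\le d_{ab}(h)-\tfrac12A_1(M-a+H-b).\tag{6}$$

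(a) Suppose that a cycle exists, and let $(M,H)$ be the highest adjacent pair crossed in it. Some LP-$i$ moves from $M$ up to $H$, at which point $d_{MH}>0$ against its rivals.

Assume (S). Consider the last downward move before this one, made by LP-$j$ from $b$ to $a$. Only upward moves occur in between. So just after LP-$j$'s move, LP-$i$ quotes some $y\le M$ and already has $d_{MH}>0$. If $j=i$, this contradicts $d_{ab}<0$ and (6). If $j\ne i$, let $h$ list the other $N-2$ spreads. Then
$$d_{MH}(a,h)\le d_{MH}(y,h)+\tfrac12A_1(M-a)\le d_{ab}(y,h)<0,$$
which is again a contradiction.

Assume (W), and let $(L,L')$ be the lowest pair crossed. Suppose that $L'\le M$. Compare an upward crossing of $(M,H)$ with a downward crossing of $(L,L')$. The two sets of rivals can be matched so that matched spreads differ by at most $H-L$, because all moving LPs stay in $[L,H]$. Since $M-L+H-L'\ge H-L$, (6) and (W) give $0<d_{MH}\le d_{LL'}<0$, which is impossible.

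So only one pair is crossed. By symmetry of the game, the gain from moving up then depends only on how many other LPs quote $H$. A cycle must raise the number of LPs at $H$ from some value $k$ to $k+1$, and also lower it from $k+1$ to $k$. These two moves cannot both be profitable.

(b) Let $L$ and $H$ be the lowest and highest equilibrium spreads. Let $L'$ be the upper neighbour of $L$, and $M$ the lower neighbour of $H$. Suppose that $L'\le M$, and let $h$ list the spreads other than one $L$ and one $H$. In both (S) and (W), the cross derivatives are smaller than $A_1/2$ in absolute value. So (6) gives $0<d_{MH}(L,h)\le d_{LL'}(H,h)<0$, which is impossible.

Hence all spreads lie in $\{M,H\}$. In both cases the cross derivatives are at most $A_1/(2n)$. For an LP quoting $H$, therefore,
$$0<d_{MH}\le F(M)+\tfrac12A_1(H-M)-\tfrac12A_1(H-M)=F(M).$$
So $M<c$. Symmetrically, $L'>c$. ∎

**Proof of Theorem 1** (i) Put $e=h-(c,\dots,c)$. Taylor expansion gives
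$$\sum_i\big[V(c;h_{-i})-V(h_i;h_{-i})\big]=(A/2+B)|e|^2-B\Big(\sum_ie_i\Big)^2+O(|e|^3).$$
The quadratic form has eigenvalues $A/2+B$ and $A/2-nB$, both positive by (3). After shrinking $U$, the left side is at least $\eta|e|^2$ on $U^N$. By Proposition 2, play is confined to $U$.

Replacing $c$ in $V(c;h_{-i})$ by a candidate of LP-$i$ within $\Delta$ of it costs at most $C\Delta(|e|+\Delta)$. Lemma 5(c) then gives $\limsup\langle\mathbb E_x|e|^2\rangle_T\le C\Delta^2$ for small $\gamma$. Consequently, for $y\in U$,
$$\limsup\big|\langle V'(y;x_{-i})\rangle_T-V'(y;c,\dots,c)\big|\le C\Delta,$$
uniformly in $y$. Now $V'(y;c,\dots,c)$ has the sign of $c-y$ and size at least $A_1|y-c|$. So, for a suitable constant $C_1$, each candidate outside $I=[c-C_1\Delta,c+C_1\Delta]$ is removed by its neighbour in the direction of $c$. This proves (i).

(ii) Take $\Delta_0$ so small that $I$ and the neighbours of its candidates lie in $U$. Call an LP's top-scoring candidate its *leader*, and call the margin over its next score its *lead*.

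As there are no ties, we can choose $J_0>0$ and $\gamma_0$ with the following property. Whenever the leaders form a profile $h$ and all leads are at least $J_0$, the conditional drift of $Y_i(h_i)-Y_i(a)$ is bounded away from zero and has the sign of $V(h_i;h_{-i})-V(a;h_{-i})$. Call $a\ne h_i$ *worse* if this sign is positive and *better* otherwise.

Call period $t$ *regular* if, for every LP, each candidate within $J_0$ of its top score lies in $I$ and is equal or adjacent to its leader at $t-1$. Almost surely, all but finitely many periods are regular. Membership of $I$ follows from (i). For adjacency, take candidates $a<a'<a''$ in $I$. By strict concavity on $U$ and Lemma 5(a), for small $\gamma$ the score of $a'$ exceeds the linear interpolation of the other two scores by an amount that grows linearly in $t$. One-period changes are $o(t)$, so adjacency follows.

Fix $J>0$. From any state, with probability bounded below, the next period raises a prescribed score by at least $J$ and changes nothing else. Indeed, the candidate is drawn with probability at least $\gamma/K_i$. The errors have a positive joint density, so its LP then wins a reward above $K_iJ/\gamma$ with probability bounded below. Call this event a *boost*.

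Start at any time $t$ and boost every leader by $J_1>J_0$. Let $h$ be the profile of leaders, and let $\tau$ be the first later time at which some $Y_i(h_i)-Y_i(a)$ with $a\ne h_i$ falls below $J_0$. For worse $a$, this difference has positive drift and increments with uniformly Gaussian tails. So, for some $\theta>0$, the process $\exp(-\theta(Y_i(h_i)-Y_i(a)))$ stopped at $\tau$ is a supermartingale. For large $J_1$, with probability at least $1/2$, no difference with a worse $a$ falls below $J_0$ up to and including time $\tau$. On this event there are two cases.

* If $\tau=\infty$, the strong law shows that there is no better candidate and that all differences grow linearly. The weights then converge exponentially fast to $h$, which is a strict Nash equilibrium.
* If $\tau<\infty$, exactly one LP, say $i$, has a difference below $J_0$, because only one score changes per period. Its top-scoring candidate $a\ne h_i$ is better, and is within $J_0$ of the top score. If $\tau$ is regular, $a$ lies in $I$ and is adjacent to $h_i$. Boost $a$ by $J_0+J_1$ and the other leaders by $J_1$. We are back at the start, with leader profile $(a,h_{-i})$.

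By Lemma 6(a), the second case can occur only a bounded number of times unless some period is irregular.

Let $\mathcal C$ be the event of exponential convergence to a strict Nash equilibrium. Let $\mathcal I_{t_0}$ be the event that some period from $t_0$ onwards is irregular, and let $\mathcal F_t$ be the history up to $t$. We have found $p>0$ such that
$$\Pr(\mathcal C\cup\mathcal I_{t_0}\mid\mathcal F_t)\ge p\qquad\text{for all }t\ge t_0.$$
By Lévy's zero–one law, $\Pr(\mathcal C\cup\mathcal I_{t_0})=1$. Letting $t_0\to\infty$ gives $\Pr(\mathcal C)=1$. The limit lies in $I^N$ by (i), and Lemma 6(b) identifies its spreads. ∎

**Proof of Proposition 3** The function $V(\cdot;y,\dots,y)$ is positive for large arguments and tends to zero at $+\infty$. By Lemma 1, it has a unique maximiser $\beta(y)>5/4$, which is continuous in $y$. In the same way, $V_\infty(b)=\int g\phi_b$ has a unique maximiser $y_\infty>5/4$. Put $J=[y_\infty-1,y_\infty+1]$ and $r_0=r(-y_\infty-2)$.

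For $y\in J$, the function $S=u_y^n$ satisfies $S(z)\le S(0)e^{-nr_0z}$ on $z>0$ and $S(z)\ge S(0)e^{nr_0|z|}$ on $[-1,0]$. So, for $0\le b\le nr_0/2$ and large $n$,
$$\frac{V(b;y,\dots,y)}{\phi(b)S(0)\ell(0)}\le\int_0^\infty ze^{-nr_0z/2}\,dz-\frac{e^{-1/2}}2<0.$$
Hence $\beta(y)>nr_0/2$.

Against rivals quoting at least $nr_0/2$, we have $S\to1$ uniformly on every half-line $z\le R$ as $n\to\infty$. Therefore $V\to V_\infty$ uniformly on $[0,\infty)$. For large $n$, the continuous map $\beta\circ\beta$ thus sends $J$ into itself, and it has a fixed point $y$. The spreads corresponding to $y$ and $\beta(y)$ have the stated property. ∎
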